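# Target-Side Budget Allocation with Capacities: Beyond Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the target-side influence model of Alon, Gamzu and Tennenholtz, a budget $B$ is divided among channels of limited capacity. Each customer is influenced with a probability $\varphi(j)$ that depends on the total budget $j$ reaching her. Optimal approximation ratios are known for concave response curves $\varphi$. We study arbitrary curves, for which the model contains densest $k$-subgraph.

Let $\hat\varphi$ be the concave envelope of $\varphi$, and let $\rho=\inf_{y>0}\mathbb E\varphi(\mathrm{Poi}(y))/\hat\varphi(y)$. For every fixed $\epsilon>0$, we give a deterministic polynomial-time algorithm with ratio $\rho-\epsilon$ for S-shaped curves and $\rho/40-\epsilon$ for all curves. For every efficiently computable curve, ratio $\rho+\epsilon$ is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, and ratio $2\rho+\epsilon$ is impossible unless $\mathrm P=\mathrm{NP}$.

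The quantity $\rho$ vanishes exactly when $\varphi(1)=0$. In that case we show that the Exponential Time Hypothesis excludes ratio $(\log B)^C/B$ for an absolute constant $C$. This is tight up to the polylogarithmic factor when $\varphi(2)>0$.

**Keywords:** Approximation algorithms, hardness of approximation, budget allocation, response curves

## 1. INTRODUCTION

An advertisement may have to be seen several times before it has much effect. The response of a customer is then S-shaped: it rises slowly, accelerates, and finally saturates. If one channel can deliver all the required exposures, the advertiser can buy them together. If channels have limited capacity, she must find different channels whose audiences overlap by the right amount.

Alon, Gamzu and Tennenholtz [1] introduced the target-side influence model to describe this situation. They showed that it contains densest $k$-subgraph and maximum edge biclique, and derived inapproximability from average-case and subexponential-time assumptions. They asked whether hardness follows from a standard assumption such as $\mathrm P\ne\mathrm{NP}$.

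Their hard instances use customers who respond abruptly at a threshold. This leaves a more basic question: given the response curve of the customers, how well can the budget be allocated? The answer is known for concave curves [3]. Two obstacles appear without concavity:

1. *Rounding.* The objective is no longer submodular, and a sum of independent Bernoulli variables can perform worse than a Poisson variable with the same mean. The known analyses use both properties.

2. *Concentration of the budget.* In reductions for coverage problems, concavity ensures that an uneven allocation does not help. With increasing returns it does help, and a reduction has to prevent it.

### 1.1 The influence model

An instance consists of a bipartite graph on *sources* $S$ and *targets* $T$, integer capacities $c_s\geq1$, a budget $B$, and a vector $p^t\in[0,1]^B$ for each target $t$. An allocation consists of integers $0\le b_s\le c_s$ with $\sum_s b_s\le B$. Its influence is
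$$\sum_{t\in T}\varphi_t\Big(\sum_{s\in\Gamma(t)}b_s\Big),\qquad \varphi_t(j)=1-\prod_{i\le j}(1-p^t_i),$$
where $\Gamma(t)$ is the neighborhood of $t$.

A *curve* is a nondecreasing function $\varphi:\{0,1,2,\dots\}\to[0,1]$ with $\varphi(0)=0$ that is not identically zero. Every curve can be written in the above form. For a family $\mathcal F$ of curves, an *$\mathcal F$-instance* is one in which each $\varphi_t$ agrees on $\{0,\dots,B\}$ with a member of $\mathcal F$.

A curve is *S-shaped* if its increments are first nondecreasing and then nonincreasing. Concave, threshold and logistic curves are examples. In hardness statements, curves are assumed to be *efficiently computable*: $\varphi(j)$ is rational and computable in time polynomial in $j$.

The *envelope* $\hat\varphi(y)$ is the supremum of $\mathbb E\varphi(D)$ over finitely supported nonnegative integer random variables $D$ with $\mathbb ED\le y$. It is continuous, concave and nondecreasing. It dominates $\varphi$ and is at most $\min\{y,1\}$.

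**Definition 1.** The *Poisson ratio* of a curve, and of a family, is
$$\rho(\varphi)=\inf_{y>0}\frac{\mathbb E\varphi(\mathrm{Poi}(y))}{\hat\varphi(y)},\qquad \rho(\mathcal F)=\inf_{\varphi\in\mathcal F}\rho(\varphi).$$

Letting $y\to0$ gives
$$\rho(\varphi)\,\varphi(j)\le j\,\varphi(1)\quad\text{for all }j. \tag{1}$$
Also, $\mathbb E\varphi(\mathrm{Poi}(y))\ge\varphi(1)(1-e^{-y})$, so $\rho(\varphi)\ge(1-1/e)\varphi(1)$. Hence $\rho(\varphi)=0$ exactly when $\varphi(1)=0$.

### 1.2 Our results

All our hardness results hold with unit capacities and one curve shared by all targets.

**S-shaped curves.** For every family $\mathcal F$ of S-shaped curves and every fixed $\epsilon>0$, we achieve ratio $\rho(\mathcal F)-\epsilon$ in polynomial time (Theorem 1). Ratio $\rho(\mathcal F)+\epsilon$ is impossible unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$ (Theorem 2). For example, suppose one exposure succeeds with probability $a\le1/2$ and two always succeed. Under this assumption, the approximation threshold is
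$$\min\{2a,\ 1-(3-2a)e^{-2}\}.$$

**Arbitrary curves.** For every family, the same algorithm achieves $\rho(\mathcal F)/40-\epsilon$, and achieving $2\rho(\mathcal F)+\epsilon$ is NP-hard. Thus, if $\mathrm P\neq\mathrm{NP}$, a family admits a constant ratio if and only if $\rho(\mathcal F)>0$. In particular, every constant ratio is NP-hard for the probability vector $\langle0,1\rangle$. This answers the question of [1].

**Curves that ignore a single exposure.** If $\varphi(1)=0$, the Exponential Time Hypothesis (ETH) excludes ratio $(\log B)^C/B$ (Theorem 3). A simple algorithm achieves $\Omega(1/B)$ for each fixed curve with $\varphi(1)=0<\varphi(2)$. In comparison, [1] excludes $B^{-\epsilon}$ for some $\epsilon>0$, using thresholds as large as $B$ and a hypothesis about random 3SAT.

### 1.3 Related work

Feige [9] proved that $1-1/e$ is optimal for maximum coverage. After work on multi-coverage [4] and approval voting [8], Barman, Fawzi and Fermé [3] showed that the Poisson concavity ratio is the NP-hardness threshold for concave curves of sublinear growth. Definition 1 agrees with their ratio on concave curves. Threshold responses have also been studied in advertising [21] and vaccine design [18].

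For densest $k$-subgraph, ETH gives hardness almost polynomial in the number of vertices [19]. A strong planted clique hypothesis excludes approximation factors $o(k)$ [20]. Ghoshal and Lee [11] classify cardinality-constrained problems of bounded arity under the Small Set Expansion Hypothesis. Our reductions use targets with many neighbors, and they imply no new hardness for densest $k$-subgraph itself. In Theorem 3 the budget is polylogarithmic in the instance size, so that theorem is incomparable with [19].

Several ingredients come from earlier work. Lemma 1 starts from an extremal argument of Hoeffding [12]. Section 3 uses partition gadgets as in [9, 3], dummy questions as in [10, 22], and smoothness [17]. Low-degree polynomials were used to obtain smoothness and mixing together by Holmerin and Khot [13]. Neighborhoods at many scales appear in the hardness of unique coverage [5]. Section 4 starts from the agreement construction of Dinur and Manurangsi [7], and Lemma 5 is in the spirit of the sampling lemma of [16].

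## 2. AN ALGORITHM FOR ALL CURVES

### 2.1 The algorithm

Replace each source $s$ by $\min\{c_s,B\}$ copies of capacity one. An allocation is now a set $X$ of at most $B$ sources, and we write $f(X)$ for its influence. On an $\mathcal F$-instance, we identify each $\varphi_t$ with a corresponding member of $\mathcal F$. This defines $f$ on larger sets too, although the algorithm never uses those values.

Fix a rational $\epsilon\in(0,1)$. Choose $B_0$ so that $Be^{-\epsilon^2B/2}\le\epsilon^2$ for all $B\ge B_0$. If $B<B_0$, enumerate all allocations. Otherwise, solve the following linear program, in which $k$ ranges over $0,\dots,B$:
$$\begin{aligned}
\max\ &\sum_tV_t,\quad\text{where }V_t=\sum_k\varphi_t(k)z_{tk},\\
\text{s.t. }&\sum_sx_s\le B,\qquad 0\le x_s\le1,\qquad \sum_kz_{tk}=1,\qquad z_{tk}\ge0,\\
&\sum_{s\in\Gamma(t)}x_{tks}=kz_{tk},\qquad 0\le x_{tks}\le z_{tk},\qquad \sum_kx_{tks}\le x_s .
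\end{aligned}$$
This is a relaxation. The variable $z_{tk}$ indicates that exactly $k$ neighbors of $t$ are chosen, and $x_{tks}$ indicates that, in addition, $s$ is one of them.

Multiply every variable except the $z_{t0}$ by $1-\epsilon$, and increase the $z_{t0}$ to restore feasibility. From now on the variables refer to this scaled solution. Thus $\sum_sx_s\le(1-\epsilon)B$ and $\sum_tV_t\ge(1-\epsilon)\mathrm{OPT}$.

Let $X$ contain each source $s$ independently with probability $x_s$. Apply the method of conditional expectations to $f(X)\mathbf 1[|X|\le B]$. Return the resulting set if it is feasible, and the empty set otherwise. The required expectations can be computed by dynamic programming, since $|X\cap\Gamma(t)|$ and $|X\setminus\Gamma(t)|$ are independent sums of independent Bernoulli variables.

### 2.2 Analysis

For S-shaped curves, the comparison with a Poisson variable fails only when a different bound is available.

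**Lemma 1.** *Let $\varphi$ be S-shaped, and let $Z$ be a sum of independent Bernoulli variables with $\mathbb EZ=y$. Then*
$$\mathbb E\varphi(Z)\ \ge\ \min\{\varphi(1)y,\ \mathbb E\varphi(\mathrm{Poi}(y))\}\ \ge\ \rho(\varphi)\hat\varphi(y).$$

*Proof.* The second inequality follows from (1) and Definition 1.

For the first, put $\varphi'(j)=\varphi(j+1)-\varphi(j)$ and $\varphi''(j)=\varphi'(j+1)-\varphi'(j)$. There is a $j_0$ such that $\varphi''(j)\ge0$ for $j<j_0$ and $\varphi''(j)\le0$ for $j\ge j_0$.

Fix the number $n$ of summands. Among the vectors of means $x\in[0,1]^n$ with sum $y$ that minimize $\mathbb E\varphi(Z)$, take one with the least $\sum_i x_i^2$. If all its coordinates are equal, the minimum is $\mathbb E\varphi(\mathrm{Bin}(n,y/n))$.

Otherwise, reorder so that $x_{n-1}\ne x_n$, and let $R_i$ be the sum of the first $i$ variables. Then
$$\mathbb E\varphi(Z)=\mathbb E\varphi(R_{n-2})+(x_{n-1}+x_n)\mathbb E\varphi'(R_{n-2})+x_{n-1}x_n\mathbb E\varphi''(R_{n-2}).$$
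Averaging the last two coordinates increases their product and decreases $\sum_ix_i^2$. By the choice of $x$, we must have $\mathbb E\varphi''(R_{n-2})>0$.

We claim that $\mathbb E\varphi''(R_i)\ge0$ for all $i\le n-2$. Let $\mu$ and $\nu$ be the mass functions of $R_i$ and $R_{n-2}$. Since $\mu$ is log-concave with interval support, $\mu(a)\mu(b-c)\ge\mu(b)\mu(a-c)$ whenever $a<b$ and $c\ge0$. Averaging over $c=R_{n-2}-R_i$ gives
$$\mu(a)\nu(b)\ge\mu(b)\nu(a).$$
Let $P_\mu,N_\mu$ be the expectations under $\mu$ of the positive and negative parts of $\varphi''$, and define $P_\nu,N_\nu$ likewise. Multiplying by $\varphi''(a)|\varphi''(b)|$ and summing over $a<j_0\le b$ yields $P_\mu N_\nu\ge N_\mu P_\nu$. As $P_\nu>N_\nu$, this implies $P_\mu\ge N_\mu$, which is the claim.

Now $\mathbb E\varphi'(R_{i+1})=\mathbb E\varphi'(R_i)+x_{i+1}\mathbb E\varphi''(R_i)$. Hence $\mathbb E\varphi'(R_i)\ge\varphi(1)$ for all $i\le n-1$, and
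$$\mathbb E\varphi(Z)=\sum_{i=0}^{n-1}x_{i+1}\mathbb E\varphi'(R_i)\ge\varphi(1)y.$$

Every sum of $n$ Bernoulli variables with mean $y$ therefore satisfies $\mathbb E\varphi(Z)\ge\min\{\varphi(1)y,\mathbb E\varphi(\mathrm{Bin}(n,y/n))\}$. Add summands of mean zero and let $n\to\infty$. □

For general curves we use the constraints $x_{tks}\le z_{tk}$.

**Lemma 2.** *For every target $t$, with an arbitrary curve, $\mathbb E\varphi_t(|X\cap\Gamma(t)|)\ge\rho(\varphi_t)V_t/40$.*

*Proof.* Put $Z=|X\cap\Gamma(t)|$, omit the index $t$, and assume $V>0$. Let $m$ be the least integer with $\varphi(m)\ge V/2$. Then $\sum_{k\ge m}\varphi(k)z_k\ge V/2$. Put
$$x'_s=\sum_{k\ge m}x_{ks},\qquad Y=\sum_sx'_s=\sum_{k\ge m}kz_k.$$
The constraints give $x'_s\le\min\{x_s,Y/m\}$. Both $\hat\varphi(Y)$ and $\hat\varphi(m)$ are at least $V/2$, so some $0<y\le\min\{Y,m\}$ has $\hat\varphi(y)=V/2$. Scale $x'$ down to have sum $y$. Its entries are then at most $y/m$.

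Give each source an independent exponential clock of rate $x'_s$. The variable $Z$ stochastically dominates the number of clocks that ring by time one. After $i<m$ clocks have rung, the remaining ones have total rate at least $(m-i)y/m$. So $Z$ also dominates the corresponding count for $m$ clocks of rate $y/m$, which is $W\sim\mathrm{Bin}(m,1-e^{-y/m})$.

Let $P\sim\mathrm{Poi}(y/9)$. We claim that $\Pr[W\ge j]\ge\frac12\Pr[P\ge j]$ for $1\le j\le m$. If $j\le y/2$, then $j\le\mathbb EW$, and $\Pr[W\ge j]\ge1/2$ by the binomial median bound [15]. If $j>y/2$, form $j$ disjoint groups of $\lfloor m/j\rfloor\ge m/(2j)$ clocks. Requiring a ring in every group gives
$$\Pr[W\ge j]\ge\Big(\frac{(1-1/e)y}{2j}\Big)^j\ge\Big(\frac{ey}{9j}\Big)^j\ge\frac{(y/9)^j}{j!}\ge\Pr[P\ge j].$$
It follows that $\mathbb E\varphi(Z)\ge\frac12\mathbb E\varphi(\min\{P,m\})$.

Concavity of $\hat\varphi$ gives $\varphi(j)\le jV/(2y)$ for $j\ge y$. Therefore
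$$\mathbb E\big[\varphi(P)\mathbf 1[P>m]\big]\le\frac V{18}\Pr[P\ge m]\le\frac19\mathbb E\varphi(\min\{P,m\}).$$
Combining these bounds,
$$\mathbb E\varphi(Z)\ge\frac9{20}\mathbb E\varphi(P)\ge\frac9{20}\rho(\varphi)\hat\varphi(y/9)\ge\frac{\rho(\varphi)V}{40}.\qquad\square$$

**Theorem 1.** *For every fixed $\epsilon>0$ there is a deterministic polynomial-time algorithm with ratio $\rho(\mathcal F)/40-\epsilon$ on $\mathcal F$-instances, for every family $\mathcal F$. If all curves in $\mathcal F$ are S-shaped, its ratio is $\rho(\mathcal F)-\epsilon$.*

*Proof.* Write $\rho=\rho(\mathcal F)$. We may assume $\rho\ge\epsilon$ and $B\ge B_0$. Let $\kappa=\rho$ in the S-shaped case and $\kappa=\rho/40$ otherwise. The constraints imply $V_t\le\hat\varphi_t(\sum_{s\in\Gamma(t)}x_s)$. Lemmas 1 and 2 therefore give $\mathbb Ef(X)\ge\kappa(1-\epsilon)\mathrm{OPT}$.

By (1), $f(X)\le\rho^{-1}\sum_{s\in X}f(\{s\})\le|X|\,\mathrm{OPT}/\epsilon$. By the Chernoff bound,
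$$\mathbb E\big[|X|\,\mathbf 1[|X|>B]\big]=\sum_sx_s\Pr[|X\setminus\{s\}|\ge B]\le Be^{-\epsilon^2B/2}\le\epsilon^2.$$
Infeasible outcomes thus contribute at most $\epsilon\,\mathrm{OPT}$, and the output has influence at least $(\kappa-2\epsilon)\mathrm{OPT}$. Replace $\epsilon$ by $\epsilon/2$. □

### 2.3 Discussion and extensions

**Two exposures.** Let $\varphi(1)=a\le1/2$ and $\varphi(2)=1$, so that $\hat\varphi(y)=\min\{y/2,1\}$. The ratio in Definition 1 tends to $2a$ as $y\to0$. It equals $1-(3-2a)e^{-2}$ at $y=2$ and increases afterwards. Let $\theta$ be the smaller of these two values. The coefficients of $\sum_j(\varphi(j)-\theta j/2)y^j/j!$ change sign at most once, from positive to negative. Since the series is nonnegative at $y=2$, it is nonnegative on $(0,2]$. Hence $\rho(\varphi)=\theta$.

**Curves with $\varphi(1)=0<\varphi(2)$.** Associate with each pair of unit-capacity sources its set of common neighbors. Select $\lfloor B/2\rfloor$ pairs by the greedy coverage algorithm. The pairs inside an optimal solution split into at most $B$ matchings, and one of these covers a $1/B$ fraction of the targets that contribute to the optimum. The resulting ratio is at least $(1-1/e)\varphi(2)/B$.

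## 3. HARDNESS AT THE POISSON RATIO

Our sources will be the labels of a projection game. A dishonest allocation may choose several labels at one vertex, hoping to deliver several exposures together. Smoothness and mixing make this useless when the number of labels is small. Saturation of the curve makes it useless when the number is large. We give different targets different notions of small and large, so that any particular number is intermediate for only a few targets.

### 3.1 Smooth and mixing games

A *projection game* consists of a biregular bipartite multigraph on $V\cup U$, alphabets $\Sigma_V$ and $\Sigma_U$, and a map $\pi_e:\Sigma_V\to\Sigma_U$ for each edge. A labeling $\sigma$ satisfies $e=(v,u)$ if $\pi_e(\sigma(v))=\sigma(u)$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

For every constant $\eta>0$, it is NP-hard to distinguish value $1$ from value at most $\eta$ in games with constant alphabets [2, 23, 9]. Below, $(v,u)$ denotes the endpoints of a uniform edge.

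**Lemma 3.** *For every constant $\eta\in(0,1)$, SAT reduces in polynomial time to projection games with constant alphabets and the following properties.*

*(a) Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\eta$.*

*(b) Every $g:V\to\mathbb R$ satisfies $\mathrm{Var}(\mathbb E[g(v)\mid u])\le\eta^2\,\mathrm{Var}(g(v))$. Moreover, $\Pr[v\mid u]\le\eta$ for all $v,u$.*

*There is also a reduction running in time $n^{O(\log\log n)}$, with larger alphabets, that has properties (a), (b) and*

*(c) For each $v$ and distinct labels $\ell,\ell'$, a uniform edge $e$ at $v$ has $\pi_e(\ell)=\pi_e(\ell')$ with probability at most $\eta$.*

*Proof.* We describe the second reduction first. Take a base game satisfying (a), with left side $V_0$ and left alphabet $\Sigma_0$. By taking copies, assume $|V_0|\ge1/\eta$. Identify $V_0$ with a subset of $\{0,1\}^m$, where $m=O(\log n)$. Let $M=\lceil4/\eta^2\rceil$. Choose a prime $q=O(m)$ with $q-1\ge\max\{4m/\eta^2,|\Sigma_0|\}$, and regard $\Sigma_0$ as a subset of $\mathbb F_q$.

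A *block* is a map $\gamma(\tau)=x+\tau a+\tau^2b$ with $x\in V_0$ and $a,b\in\mathbb F_q^m$. Its labels are the univariate polynomials $P$ of degree at most $2m$ with $P(0)\in\Sigma_0$. A new left vertex is a tuple $(\gamma_1,\dots,\gamma_M)$ of blocks, labeled by a tuple $(P_1,\dots,P_M)$.

An edge at this vertex is specified by an index $i$, a base edge $e$ at $\gamma_i(0)$, and nonzero elements $\tau_j$ for $j\ne i$. If $u_0$ is the right endpoint of $e$, the new right endpoint and the projected label are
$$\big(i,\ u_0,\ (\gamma_j(\tau_j))_{j\ne i}\big)\qquad\text{and}\qquad\big(\pi_e(P_i(0)),\ (P_j(\tau_j))_{j\ne i}\big).$$
This game is biregular and has size $n^{O(\log\log n)}$.

For (a), extend a satisfying left labeling to a multilinear polynomial on $\mathbb F_q^m$, and label each block by composition with that polynomial. All edges can then be satisfied. Conversely, fix $i$, the vectors $a,b$ of block $i$, the other blocks, and the $\tau_j$. Any labeling of the new game now induces a labeling of the base game. So the value does not increase.

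For (c), distinct labels differ in some block $j$. Their projections agree only if $i=j$ or $\tau_j$ is a root of the difference. This has probability at most $1/M+2m/(q-1)\le\eta$.

For (b), assume $\mathbb Eg=0$, and let $g_i$ be the conditional expectation of $g$ given block $i$. These functions are orthogonal projections onto mutually orthogonal spaces, so $\sum_i\|g_i\|_2^2\le\|g\|_2^2$.

The points $\gamma(\tau)$, $\tau\ne0$, of a random block are uniform and pairwise independent. Hence the averaging operator between blocks and points has norm at most $(q-1)^{-1/2}$ on functions of mean zero. For fixed $i$, conditioning on $u$ is the tensor product of this operator on the blocks $j\neq i$ with a contraction on block $i$. Applying it separately to $g_i$ and $g-g_i$ shows that the image of $g$ has norm at most $\|g_i\|_2+\|g\|_2/\sqrt{q-1}$. Squaring and averaging over $i$ gives
$$\mathrm{Var}(\mathbb E[g\mid u])\le\Big(\frac2M+\frac2{q-1}\Big)\|g\|_2^2\le\eta^2\|g\|_2^2.$$
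Given $u$, the point $\gamma_j(0)$ is uniform in $V_0$ for $j\ne i$. Thus $\Pr[v\mid u]\le\eta$.

For the polynomial-time reduction, let a block be a vertex of $V_0$ with its original labels, and omit the points $\gamma_j(\tau_j)$ and their values. The same proofs of (a) and (b) apply, with the operator on the other blocks replaced by expectation. □

### 3.2 The reduction

Fix a curve $\varphi$ and a random variable $D$ on $\{0,\dots,K\}$ with rational probabilities and mean $y>0$. Fix $\epsilon=1/R$ for an integer $R\ge2$. Define the constants
$$\Lambda_0=1,\qquad h_r=(K\Lambda_{r-1}/\epsilon)^2,\qquad\Lambda_r=h_r/\epsilon\qquad(1\le r\le R).$$
Apply Lemma 3 with $\eta=\epsilon/\Lambda_R^4$. The *exact version* of our reduction uses the game with property (c). The *polynomial version* uses the polynomial-size game.

The sources are the pairs $(v,\ell)\in V\times\Sigma_V$, each of capacity one, and $B=|V|$. A target has curve $\varphi$ and is generated as follows.

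1. Choose $r\in\{1,\dots,R\}$ and $u\in U$ uniformly, and put $h=h_r$.
2. Choose $h$ independent uniform edges at $u$, called *slots*. Slot $k$ has left endpoint $v_k$ and projection $\pi_k$.
3. Independently for each $a\in\Sigma_U$, draw $D_a$ distributed as $D$ and a uniform $D_a$-element set $I_a\subseteq[h]$.
4. In the exact version, slot $k$ *offers* $(v_k,\ell)$ if $k\in I_{\pi_k(\ell)}$. In the polynomial version, it offers $(v_k,\ell)$ with probability $D_{\pi_k(\ell)}/h$, using a fresh coin for each pair $(k,\ell)$.
5. Join the target to all offered sources.

In both versions, given the slots, each slot offers each of its labels with probability $y/h$.

We create one target for each outcome of a uniform sample space for this experiment. In the polynomial version the alphabets are constant, so this space has polynomial size.

In the exact version we make the sets $I_a$ only $\Lambda_R^2$-wise independent, which is all the analysis uses. Each $I_a$ is a function of a uniform element of a constant-size set. The standard polynomial construction of bounded independence, applied to each prime-power factor of that size, gives a sample space polynomial in the size of the game.

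The *average influence* of an allocation is its influence divided by $|T|$.

**Lemma 4.** *If the formula is satisfiable, some allocation has average influence at least $\mathbb E\varphi(D)-\epsilon$ in the exact version, and at least $\frac12\mathbb E\varphi(D)-\epsilon$ in the polynomial version. Otherwise, in both versions, every allocation has average influence at most $\mathbb E\varphi(\mathrm{Poi}(y))+8K\epsilon$.*

*Proof.* Given a satisfying labeling $\sigma$, choose the sources $(v,\sigma(v))$. The vertices $v_k$ are distinct except with probability $h^2\eta\le\epsilon$, and their chosen labels all project to $a=\sigma(u)$. In the exact version, the target then has $D_a$ chosen neighbors. In the polynomial version it has $\mathrm{Bin}(h,D_a/h)$ chosen neighbors, which is at least $D_a$ with probability at least $1/2$ [15].

Now suppose the game has value at most $\eta$, and fix an allocation. Let $\lambda(v)$ be the number of chosen labels at $v$, so that $\mathbb E\lambda(v)\le1$. Given $r$, put $\Lambda=\Lambda_{r-1}$. Call $v$ *light* if $\lambda(v)\le\Lambda$, *heavy* if $\lambda(v)>\Lambda_r$, and *intermediate* otherwise.

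*Heavy vertices.* Each $v_k$ is uniform, so some slot is heavy with probability at most $h/\Lambda_r=\epsilon$.

*Intermediate vertices.* Given $r$, the expected number of offers of chosen sources at intermediate vertices is
$$y\,\mathbb E\big[\lambda(v)\mathbf 1[\Lambda_{r-1}<\lambda(v)\le\Lambda_r]\big].$$
These ranges are disjoint for different $r$. Averaging over $r$, such an offer occurs with probability at most $y/R\le K\epsilon$.

*Light vertices.* For any two labelings of $V$, applied to two different slots, the projections agree with probability at most $\eta$. Indeed, the second slot defines a randomized labeling of $U$.

The chosen labels at light vertices can be listed using $\Lambda$ labelings. So two chosen labels in different light slots have equal projections with probability at most $h^2\Lambda^2\eta\le\epsilon$. In the exact version, property (c) also shows that two chosen labels in the same light slot have equal projections with probability at most $h\Lambda^2\eta\le\epsilon$.

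If slot $k$ is light, let $\lambda_k=\lambda(v_k)$ and let $Y_k$ count the chosen sources it offers. Otherwise put $\lambda_k=Y_k=0$. Condition on slots for which the collisions just described do not occur. The $Y_k$ are then independent, and
$$\mathbb EY_k=y\lambda_k/h,\qquad\mathbb E[Y_k(Y_k-1)]\le(K\Lambda/h)^2.$$

A nonnegative integer variable $Y$ with mean $\mu\le1$ is within total variation distance $\mathbb E[Y(Y-1)]$ of a Bernoulli variable with mean $\mu$. The latter is within $\mu^2$ of $\mathrm{Poi}(\mu)$. Writing $\bar\lambda=\frac1h\sum_k\lambda_k$, we conclude that $\sum_kY_k$ is within $2K^2\Lambda^2/h=2\epsilon^2$ of $\mathrm{Poi}(y\bar\lambda)$.

Finally, remove the conditioning. Independence of the slots given $u$, together with property (b), gives
$$\mathbb E(\bar\lambda-1)_+\le\Lambda/\sqrt h+\eta\Lambda\le2\epsilon.$$
The function $z\mapsto\mathbb E\varphi(\mathrm{Poi}(z))$ is nondecreasing and $1$-Lipschitz, so replacing $y\bar\lambda$ by $y$ costs at most $2K\epsilon$.

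Outside the exceptional events, the target has at most $\sum_kY_k$ chosen neighbors. Since $0\le\varphi\le1$, the total error is at most $\epsilon+K\epsilon+2\epsilon+2\epsilon^2+2K\epsilon\le8K\epsilon$. □

**Theorem 2.** *Let $\varphi$ be an efficiently computable curve, and let $\delta>0$. Consider instances with unit capacities in which every target has curve $\varphi$.*

1. *No polynomial-time algorithm has ratio $\rho(\varphi)+\delta$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*
2. *No polynomial-time algorithm has ratio $2\rho(\varphi)+\delta$ unless $\mathrm P=\mathrm{NP}$.*

*Proof.* By Definition 1 and monotonicity, some finitely supported $D$ with $\mathbb E\varphi(D)>0$ satisfies
$$\mathbb E\varphi(\mathrm{Poi}(\mathbb ED))<(\rho(\varphi)+\delta/4)\,\mathbb E\varphi(D).$$
By continuity, its probabilities may be taken rational. Apply the two versions of Lemma 4 with a sufficiently small constant $\epsilon$. □

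The statements about families follow by choosing $\varphi\in\mathcal F$ with $\rho(\varphi)$ close to $\rho(\mathcal F)$.

## 4. CURVES THAT IGNORE A SINGLE EXPOSURE

When $\varphi(1)=0$, Theorem 2 excludes every constant ratio. We now obtain a nearly linear gap in $B$ under ETH. Logarithms in this section are to base two.

ETH implies that 3SAT with $n$ clauses cannot be decided in time $2^{o(n)}$ [14]. We use Dinur's PCP theorem [6], with standard degree reduction, in the following form. There are constants $c,\Delta,\gamma>0$ and a polynomial-time map from 3CNF formulas with $n$ clauses to 3CNF formulas with $N$ clauses such that:

- $n\le N\le n\log^cn$ for large $n$, and every variable occurs in at most $\Delta$ clauses;
- satisfiable formulas remain satisfiable;
- if the input is unsatisfiable, every assignment violates at least $\gamma N$ clauses of the output.

### 4.1 The reduction

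Assume $N$ is large and $c$ is an integer. Set
$$k=\lfloor N^{1/11}\rfloor,\quad\delta=k^{-2},\quad\alpha=\lceil\log N\rceil^{-c-1},\quad r=\lceil\log(2/\delta)\rceil,\quad\beta=\frac\alpha{2r}.$$
We call the elements of $[k]$ *parties*. A *$\theta$-sample* contains each party independently with probability $\theta$. An $\alpha$-sample can be coupled to contain $2r$ independent $\beta$-samples.

**Distributing the clauses.** Consider the following events about a set $I\subseteq[k]$.

- **(E1)** For a given $Q\subseteq[k]$, the set $I$ misses $Q$.
- **(E2)** For given matchings $M_1,\dots,M_k$ on at most $2k$ points, two given points are disconnected in $\bigcup_{j\in I}M_j$.
- **(E3)** We are given a graph on at most $2k$ vertices, each assigned to a party, and two of its vertices, with parties $i,i'$. No path between them uses only vertices with parties in $I\cup\{i,i'\}$.

There are $2^{O(k^3)}$ such events. By Hoeffding's inequality, there is a list of $k^8$ sets on which the frequency of every event is within $\delta/4$ of its probability for an $\alpha$-sample. Exhaustive search finds such a list in time $2^{O(k^9)}=2^{o(n)}$.

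Assign its sets cyclically to the clauses, and write $I_C$ for the set assigned to clause $C$. Over the clauses, every event now has frequency within $\delta/2$ of its probability. Party $i$ *holds* $C$ if $i\in I_C$. Let $A_i$ be the set of variables in the clauses it holds. By (E1), $|A_i|\le6\alpha N$.

**Separating the labels.** A *label* of party $i$ is an assignment to $A_i$ that satisfies all clauses held by $i$. Color the labels of each party greedily, so that distinct labels within Hamming distance $3\delta N$ get different colors. This uses at most $(3N+1)^{3\delta N}$ colors. We create one instance for each way of selecting one color per party. The number of instances is $2^{O(N\log N/k)}=2^{o(n)}$.

**The instances.** The sources are the labels of the selected colors. For each pair of parties $\{i,j\}$ and each assignment $a$ to $A_i\cap A_j$, there is a target with curve $\varphi$. It is adjacent to the labels of $i$ and of $j$ that restrict to $a$.

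Let $d\ge2$ be the least integer with $\varphi(d)>0$. Add $d-2$ sources adjacent to every target. All capacities are one, and $B=k+d-2\le2k$. Each instance has size $2^{O(\alpha N)}=2^{o(n)}$.

If the formula is satisfiable, one instance contains all $k$ restrictions of a satisfying assignment. Its optimum is at least $\varphi(d)\binom k2$.

### 4.2 Analysis

Let $W$ be a finite set. Suppose each party has a family of pairwise disjoint subsets of $W$, called its *groups*. A set $I$ of parties generates an equivalence relation on $W$ by merging the elements of each of their groups. The *defect* of a group is its size minus the size of its largest intersection with an equivalence class. Let $\mathrm{def}(I)$ be the total defect of the groups of all $k$ parties.

**Lemma 5.** *A $\beta$-sample $I$ satisfies $\mathbb E\,\mathrm{def}(I)\le|W|\log|W|/\beta$, where $0\log0=0$.*

*Proof.* Let $\Phi(I)$ be the sum, over $w\in W$, of the logarithm of the size of the class of $w$. This function is nondecreasing in $I$ and lies between $0$ and $|W|\log|W|$.

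Add a party $j$ to $I$, and consider one of its groups. Take a largest class meeting that group. Every element of the group outside this class has its class size at least doubled. Since the groups of $j$ are disjoint, $\Phi$ grows by at least their total defect.

For a $\theta$-sample $I_\theta$ with $\theta\le\beta$, we therefore have
$$\frac{d}{d\theta}\mathbb E\Phi(I_\theta)=\sum_j\mathbb E\big[\Phi(I_\theta\cup\{j\})-\Phi(I_\theta\setminus\{j\})\big]\ge\mathbb E\,\mathrm{def}(I_\theta)\ge\mathbb E\,\mathrm{def}(I_\beta).$$
The last step holds because defects are nonincreasing in $I$. Integrate from $0$ to $\beta$. □

**Lemma 6.** *Suppose the formula is unsatisfiable. In every instance, and for every choice of at most $2k$ labels, at most $k(\log k)^{O(1)}$ targets are adjacent to two or more chosen labels.*

*Proof.* Put $L=\log(2k)$. For each such target, fix a *witness*, that is, a pair of chosen labels adjacent to it.

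*Witnesses inside one party.* Let $W$ be the set of chosen labels of party $i$. For each $j\ne i$, the witnesses in $W$ of the targets belonging to $\{i,j\}$ form a matching $M_j$.

Suppose these matchings have more than $2|W|L/\beta$ edges in total. Apply Lemma 5 with their edges as groups. Some witness $\{w,w'\}$ is disconnected in $\bigcup_{j\in I}M_j$ with probability at most $1/2$ for a $\beta$-sample $I$. For an $\alpha$-sample, this probability is at most $2^{-r}\le\delta/2$. By (E2), the pair is disconnected under $I_C$ for at most $\delta N$ clauses $C$.

If it is connected under $I_C$, then $w$ and $w'$ agree on every variable of $C$ in $A_i$, because that variable lies in $A_j$ for all $j\in I_C$. Thus $w$ and $w'$ differ on at most $3\delta N$ variables, contradicting the coloring. Summing over parties, at most $4kL/\beta$ targets have witnesses of this kind.

*Witnesses between two parties.* These witnesses are distinct edges of a graph on the chosen labels. Adjacent labels agree on their common variables. Each label has at most one neighbor in any party, because the label and that party determine the target. Put
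$$m=\lceil\alpha^{-1}\ln(2/\gamma)\rceil,\qquad g=\lceil5mL/\beta^3\rceil.$$
Suppose the graph has more than $2kg$ edges. It then has a nonempty subgraph $H$ of minimum degree at least $g$. For each vertex $\ell$ of $H$, fix a set $J(\ell)$ of exactly $g$ neighbors in $H$.

Take independent $\beta$-samples $I_0$ and $I_1$. Let $W$ consist of the vertices of $H$ with parties in $I_0$. Give party $j$ the groups $J(\ell)\cap W$, one for each of its vertices $\ell$. These groups are disjoint.

Apply Lemma 5 to $I_1$, and average over $I_0$ and over $\ell$. For some fixed $\ell$, the expected defect of $J(\ell)\cap W$ is at most $L/\beta$. The expected number of inequivalent pairs in this group is then at most $gL/\beta$.

For distinct $w,w'\in J(\ell)$, let $q(w,w')$ be the probability that $I_0\cup I_1$ satisfies (E3) for $H,w,w'$. This event is independent of the event $w,w'\in W$, which has probability $\beta^2$. If both occur, $w$ and $w'$ are inequivalent. Hence
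$$\sum_{\{w,w'\}\subseteq J(\ell)}q(w,w')\le gL/\beta^3.$$
The pairs with $q(w,w')>1/2$ thus form a graph of average degree at most $4L/\beta^3$ on $J(\ell)$. By Turán's theorem, there are $m$ labels in $J(\ell)$ all of whose pairs have $q(w,w')\le1/2$. They belong to distinct parties.

For each of these pairs, an $\alpha$-sample satisfies (E3) with probability at most $2^{-r}\le\delta/2$. So $I_C$ satisfies it for at most $\delta N$ clauses. Consider any other clause, and a variable of that clause assigned by both labels. There is a path between the two labels along which every label assigns this variable, so they agree on it. Each pair therefore disagrees on at most $3\delta N$ variables.

Combine the $m$ labels into one assignment, settling disagreements and unassigned variables arbitrarily. By (E1), at most $(\gamma/2+\delta)N$ clauses are held by none of the $m$ parties. Every other violated clause contains a variable on which two labels disagree. The number of violated clauses is thus at most
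$$(\gamma/2+\delta+3\Delta m^2\delta)N<\gamma N,$$
a contradiction.

In total there are at most $4kL/\beta+2kg=k(\log k)^{O(1)}$ targets with witnesses. □

**Theorem 3.** *There is an absolute constant $C$ such that the following holds under ETH. For every efficiently computable curve $\varphi$ with $\varphi(1)=0$, no polynomial-time algorithm has ratio $(\log B)^C/B$ for all sufficiently large $B$. This holds even with unit capacities and curve $\varphi$ at every target.*

*Proof.* A target contributes only if it is adjacent to at least two chosen labels. By Lemma 6, if the formula is unsatisfiable, every instance has optimum at most $k(\log k)^{O(1)}$, with an exponent independent of $\varphi$. If it is satisfiable, some instance has optimum at least $\varphi(d)\binom k2$. For large enough $C$, running the algorithm on all the instances distinguishes these cases in time $2^{o(n)}$. □

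## 5. CONCLUDING REMARKS

We have related the approximability of the capacitated target-side model to a single parameter of the response curves, the Poisson ratio. Three gaps remain.

First, the exact threshold for S-shaped curves relies on the assumption $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Under $\mathrm P\ne\mathrm{NP}$, our bounds differ by a factor of two. A polynomial-time reduction with all three properties of Lemma 3 would close this gap.

Second, for curves that are not S-shaped, we determine the threshold only up to an absolute constant factor.

Third, when $\varphi(2)=0$, Theorem 3 applies but we have no matching algorithm. It would be interesting to find the correct power of $B$ for customers who need three or more exposures.
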